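# A Sequential Testing Framework for Linearly Solvable Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Linearly solvable control reduces a nonlinear control problem to one linear equation. Dvijotham and Todorov showed that this reduction survives when expected cost is replaced by exponential utility, and asked whether anything more general is possible. We study which risk criteria are linearly solvable for path-integral dynamics. When the task is to meet a specification, all monotone criteria are. For any nonlinear system and any specification of passive probability $p$, the optimal trade-offs between success and control energy are exactly those between rejection and sample size for sequential tests of size $p$. In particular, a hard energy budget $r^2$ buys success probability exactly $\Phi(\Phi^{-1}(p)+r)$. We also obtain exact solutions for games with energy budgets, quantiles of arbitrary state costs, and the conditional value at risk of the energy. For real-valued outcomes, we characterize the regular utilities that are linearly solvable. Exponential utilities, including the linear one, are the only ones that depend on total cost alone, but they generate an infinite-dimensional family of others.

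## 1 INTRODUCTION

Nonlinear stochastic control problems seldom have exact solutions. Path-integral control (Kappen, 2005) and Linearly Solvable MDPs (Todorov, 2009) are important exceptions: their value functions are expectations under the uncontrolled dynamics. Van den Broek *et al.* (2010) and Dvijotham & Todorov (2011) extended this property to exponential utility with a risk parameter $\alpha$. The latter authors call their problems $\alpha$-**RLCs**, and ask whether these are the most general linearly solvable problems.

Many practical requirements are not exponential utilities. A battery limits the energy spent on every run, and a safety requirement may concern a quantile or a tail average. The usual remedy is to add the spent energy to the state, but the logarithmic transformation then fails to linearize the Bellman equation.

We show that one linear equation still suffices. Suppose the trajectory should lie in a set $A$, which the uncontrolled system achieves with probability $p$. Then the control problem is equivalent to testing the drift of a scalar Brownian motion with false alarm probability $p$. Energy plays the role of sample size. For example, the Neyman–Pearson test corresponds to

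$$\max\Big\{\Pr(A):\ \int|u_t|^2dt\le r^2\ \text{a.s.}\Big\}=\Phi\big(\Phi^{-1}(p)+r\big),$$

whatever the dynamics, the dimension, the horizon or the shape of $A$.

This extends two lines of work. Linearly solvable control allows nonlinear dynamics, but uses expected or exponential cost. The exact energy–probability formulas known to us concern linear dynamics and special targets (Andric, 2025).

Section 2 sets up the problem. Section 3 contains the main result, Theorem 1, which rests on a transfer principle proved as Theorem 5. Section 3.1 treats hard budgets and games, and section 3.2 classifies utilities of real-valued outcomes. Section 3.3 discusses earlier work, and section 3.4 derives further properties. Section 4 works out two examples.

## 2 BACKGROUND

### 2.1 NOTATION

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\Psi^\alpha[X]=\alpha^{-1}\log \mathrm E\,e^{\alpha X}$, with $\Psi^0=\mathrm E$. Let $P$ be Wiener measure on paths $Y:[0,\infty)\to\mathbf R^d$, with filtration $\mathcal F_t$. The path stopped at $t$ is $Y_{\le t}$.

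We use the standard theorems on martingale representation, time change and change of measure (Revuz & Yor, 1999). In a Brownian filtration, optional processes and stopping times have non-anticipating Borel versions. We always choose these.

### 2.2 CONTROLLED DIFFUSIONS

As usual in path-integral control, the control and the noise enter through the same channel:

$$dx=f(x)\,dt+B(x)\,dY,\qquad dY=u\,dt+d\omega. \tag{1}$$

The initial state is fixed. We assume only that (1) determines $x$ as a non-anticipating function of the input $Y$.

**Definition 1.** A *control* is a filtered probability space carrying a Brownian motion $\omega$ and a progressive process $u$ whose *energy* $\mathcal E=\int_0^\infty|u_t|^2dt$ is a.s. finite.

This is the weak formulation, and it allows randomization. By Girsanov's theorem, every feedback $u_t(Y)$ of bounded energy defines a control.

Under any control, the law of $Y$ is absolutely continuous with respect to $P$ (lemma 1). Identities that hold $P$-a.s. therefore remain true, with $\int\theta\cdot dY=\int\theta\cdot d\omega+\int\theta\cdot u\,dt$.

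A *target* is a measurable set $A$ of paths with $p=P(A)\in(0,1)$. Its *desirability* $z$ and the process $\sigma$ are defined by

$$z_t=P(A\mid\mathcal F_t),\qquad dz_t=\sigma_t\cdot dY_t.$$

For a smooth reach-avoid problem, $z_t=z(t,x_t)$ and $\sigma=B^T\nabla z$, where $z$ solves the linear equation

$$\partial_tz+f\cdot\nabla z+\tfrac12\operatorname{tr}(BB^T\nabla^2z)=0.$$

If $A$ is decided by time $T$, then $\sigma$ vanishes after $T$, and so do the controls we construct.

### 2.3 $\alpha$-RLCs

On a finite state space with passive dynamics $\pi_0$, an $\alpha$-**RLC** charges the Rényi divergence

$$\mathbb D_\alpha(\pi_0\|\pi)=\frac{1}{\alpha(\alpha-1)}\log\sum_{x'}\pi_0(x')^\alpha\pi(x')^{1-\alpha}$$

for using the transition law $\pi$. In the diffusion limit these charges add up to $\mathcal E/2$ for every $\alpha$. For an accumulated state cost $c$, the solution of the $\alpha$-**RLC** is

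$$\min_u\Psi^\alpha[c+\mathcal E/2]=\Psi_P^{\alpha-1}[c]. \tag{2}$$

### 2.4 SEQUENTIAL TESTS

An observer has a uniform random seed $\zeta$ and watches an independent scalar Brownian motion $S$. Its drift is $0$ under $P_0$ and $1$ under $P_1$.

A *test* is a stopping time $\tau$, finite $P_1$-a.s., together with a decision $D\in\{0,1\}$ that depends on $\zeta$ and the observations up to $\tau$. Its *size* is

$$P_0(\tau<\infty,\ D=1)=\mathrm E_1\big[D\,e^{-S_\tau+\tau/2}\big].$$

The law of $(D,\tau)$ always means its law under $P_1$.

## 3 CONTROL AS SEQUENTIAL TESTING

**Definition 2.** A *criterion* assigns a value in $[-\infty,\infty]$ to each joint law of success and energy. It is *monotone* if its value does not fall when success is increased and energy is decreased pathwise.

Monotone criteria include expected utilities, value at risk and conditional value at risk. They also cover chance constraints and hard budgets, by assigning $-\infty$ to infeasible laws. We require neither convexity nor time consistency.

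**Theorem 1.** *Let $A$ be any target, with passive probability $p$.*

*(a) For every control there is a test of size at most $p$ for which $(D,\tau)$ has the law of $(1_A(Y),\mathcal E)$.*

*(b) For every test of size at most $p$ there is a control $u_t=k_t\sigma_t$, with a scalar gain $k_t$, that can be coupled with the test so that $1_A(Y)\ge D$ and $\mathcal E\le\tau$ a.s.*

*Hence every monotone criterion has the same supremum over controls as over tests of size at most $p$. If one supremum is attained, so is the other. The optimal value depends on the system and the target only through $p$.*

*Proof.* (a) The martingale $\int u\cdot d\omega$ has total quadratic variation $\mathcal E$. Time-change it by its quadratic variation, and continue it with independent noise after $\mathcal E$. This gives a filtration $\mathcal H_t$ and an $\mathcal H$-Brownian motion $W$ with $W_{\mathcal E}=\int u\cdot d\omega$. The event $\{\mathcal E\le t,\ 1_A(Y)=j\}$ belongs to $\mathcal H_t$, because the inverse clock is infinite on it.

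The increments of $W$ after $t$ are independent of $\mathcal H_t$. Thus

$$F_j(t)=\Pr(\mathcal E\le t,\ 1_A(Y)=j\mid W)$$

depends only on $W_{\le t}$. Put $F=F_0+F_1$ and $S_t=W_t+t$. Split the seed into independent uniforms $\zeta_1,\zeta_2$, and set

$$\tau=\inf\{t:F(t)\ge\zeta_1\},\qquad D=1\Big\{\zeta_2\le\frac{dF_1}{dF}(\tau)\Big\},$$

using an optional version of the density. Then $(W,D,\tau)$ has the law of $(W,1_A(Y),\mathcal E)$. The size is $\mathrm E[1_A(Y)e^{-W_{\mathcal E}-\mathcal E/2}]$, which is at most $p$ by lemma 1.

(b) A test is itself a control for a particular target. On scalar paths $Y'$, run it with seed $\Phi(Y'_1)$ and signal $Y'_{1+t}-Y'_1$. The event $\{\tau<\infty,D=1\}$ has Wiener measure at most $p$. Enlarge it to an event $A'$ of measure exactly $p$.

Given a Brownian motion $\omega'$, run the test with seed $\Phi(\omega'_1)$ and signal $\omega'_{1+t}-\omega'_1+t$. Let $u'=1$ on $(1,1+\tau]$ and $u'=0$ elsewhere. The resulting input $Y'$ reproduces the seed, and reproduces the signal up to $\tau$. Therefore $1_{A'}(Y')\ge D$ and $\mathcal E'=\tau$. Theorem 5 transfers this control from $A'$ to $A$. □

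Thus the linear equation supplies the direction of the control, and the attitude to risk affects only a scalar gain.

### 3.1 HARD BUDGETS AND GAMES

For a fixed-sample test the controller is explicit. Until the time $t_0\le\infty$ at which $z$ reaches $\{0,1\}$, define

$$y_t=\Phi^{-1}(z_t),\qquad \gamma_t=\frac{\sigma_t}{\varphi(y_t)},\qquad \rho_t=e^{-\frac12\int_0^t|\gamma|^2},\qquad\theta_t=\rho_t\gamma_t.$$

Set $\theta=0$ afterwards. We also admit an adversary $v$, so that $dY=(u+v)\,dt+d\omega$.

**Theorem 2.** *Impose $\int|u|^2\le r^2$ and $\int|v|^2\le s^2$ a.s. For every target, the feedbacks $u=r\theta$ and $v=-s\theta$ form a saddle point for $\Pr(A)$, with value*

$$\Phi\big(\Phi^{-1}(p)+r-s\big). \tag{3}$$

*Let $c(Y)$ be any state cost, and let $\mathrm Q^y[c]=\inf\{m:\Pr(c\le m)\ge\Phi(y)\}$. With no adversary,*

$$\min_{\mathcal E\le r^2}\mathrm Q^y[c]=\mathrm Q_P^{y-r}[c]. \tag{4}$$

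*Proof.* First work under $P$. Itô's formula gives $dy=\gamma\cdot dY+\frac12y|\gamma|^2dt$. Hence, for $t<t_0$,

$$\rho_ty_t=y_0+\int_0^t\theta\cdot dY,\qquad\int_0^t|\theta|^2=1-\rho_t^2.$$

The martingale has bounded quadratic variation, so $\rho_ty_t$ has a finite limit at $t_0$. Meanwhile $y_t$ tends to $+\infty$ on $A$ and to $-\infty$ off $A$. It follows that $\rho_t\to0$.

The total quadratic variation is therefore exactly $1$. The limit of $\rho_ty_t$ is then Gaussian, so it is a.s. nonzero and has the eventual sign of $y_t$. We have shown that, a.s.,

$$\int_0^\infty|\theta|^2=1,\qquad A=\Big\{y_0+\int_0^\infty\theta\cdot dY>0\Big\}. \tag{5}$$

These identities persist under any $u$ and $v$. In particular, $N=\int\theta\cdot d\omega$ is always standard normal, and success means

$$y_0+N+\int\theta\cdot u\,dt+\int\theta\cdot v\,dt>0.$$

If $u=r\theta$, the two integrals sum to at least $r-s$ by Cauchy–Schwarz. If $v=-s\theta$, they sum to at most $r-s$. This proves (3).

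For (4), take $A=\{c\le m\}$. Some control achieves $\Pr(A)\ge\Phi(y)$ exactly when $P(A)\ge\Phi(y-r)$. By absolute continuity, this also holds when $P(A)$ is $0$ or $1$. □

The budget remaining at time $t$ is $r^2\rho_t^2$. In the Markov case the optimal law is therefore

$$u=\sqrt{\text{remaining energy}}\;\,B(x)^T\nabla\Phi^{-1}\big(z(t,x)\big).$$

It does not depend on the adversary's budget. Equation (4) is the quantile counterpart of (2): in both, the optimal value is a passive value at a lower risk level.

### 3.2 REAL-VALUED OUTCOMES

Now let the outcome be a path functional $G$ with values in a compact subset of an open interval $J$. Call a utility $U(g,e)$ on $J\times[0,\infty)$ *regular* if it is smooth, $U_g>0>U_e$, and

$$\kappa=-\frac{U_g}{2U_e}$$

is bounded on $J_0\times[0,\infty)$ for each compact $J_0\subset J$. The last condition says that energy never becomes free. Define

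$$V(G,e)=\sup_u\mathrm E\,U(G(Y),e+\mathcal E),\qquad m=\frac{U_{gg}}{U_g}+\kappa.$$

Any formula for $V$ in terms of passive expectations of functions of $G$, however many, implies property (i) below.

**Theorem 3.** *For a regular utility, the following are equivalent.*

*(i) For each $e$, $V(G,e)$ depends on $G$ only through its passive law.*

*(ii) $m(g,e)$ does not depend on $e$.*

*(iii) There is a continuous, strictly increasing $\psi$ such that $V(G,e)=U\big(\psi^{-1}(\mathrm E_P\psi(G)),e\big)$ for all $G$ and $e$.*

*Proof.* Clearly (iii) implies (i). A change of variable $\tilde g=\psi(g)$ gives $m=\psi'\tilde m+\psi''/\psi'$. For any chosen $e_0$, we can thus arrange $m(\cdot,e_0)=0$ by solving $\psi''/\psi'=m(\cdot,e_0)$.

Write $z_t=\mathrm E_P[G\mid\mathcal F_t]$, $dz=\sigma\cdot dY$ and $e_t=e+\int_0^t|u|^2$. Under any control, Itô's formula gives

$$dU(z_t,e_t)=\Big(U_e|u-\kappa\sigma|^2+\tfrac12U_g\,m\,|\sigma|^2\Big)dt+U_g\,\sigma\cdot d\omega. \tag{6}$$

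*(ii) implies (iii).* Change variables so that $m\equiv0$, and let $g_-\le G\le g_+$. Consider the feedback $u=\kappa(z_t,e_t)\sigma_t$, where $e_t$ solves $de=\kappa^2|\sigma|^2dt$.

Since $z$ and $\kappa$ are bounded, $\int u\cdot dY$ is a continuous BMO martingale under $P$. The stochastic exponential of such a martingale is uniformly integrable (Kazamaki, 1994), so the feedback defines a control. Under it, (6) is a local martingale bounded above. Fatou's lemma gives $V\ge U(z_0,e)$.

Conversely, take any control with finite expected utility. Stopping (6) when the energy spent reaches $n$ gives a bounded supermartingale. Hence

$$\mathrm E\,U(G,e+\mathcal E)\le U(z_0,e)+\big[U(g_+,e+n)-U(g_-,e+n)\big]\Pr(\mathcal E\ge n).$$

Because $|U_{gg}/U_g|=\kappa$ is bounded, the bracket is at most $C\,U_g(g_+,e+n)\le C'|U_e(g_+,e+n)|$. Moreover,

$$\int_0^\infty|U_e(g_+,e+n)|\Pr(\mathcal E\ge n)\,dn=U(g_+,e)-\mathrm E\,U(g_+,e+\mathcal E)<\infty.$$

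The error term thus vanishes along some sequence $n\to\infty$, and $V=U(z_0,e)$.

*(i) implies (ii).* Suppose $\partial_em\neq0$ at some point. Move that point to $(0,0)$ and arrange $m(\cdot,0)=0$. For a functional $\xi$, let $\Gamma$ be the total quadratic variation of $\mathrm E_P[\xi\mid\mathcal F_t]$. By lemma 2, it suffices to find two bounded functionals with the same law, bounded $\Gamma$, and different values of $\mathrm E_P\Gamma^2$.

Stop the first coordinate of $Y$ at time $1$ or on leaving $(-2,2)$, whichever comes first. Call the time $\tau$ and the position $X$. Build an independent copy $(\tau',X')$ from the increments on $[1,2]$. Then $X(1+X')$ and $(1+X)X'$ have the same law. Their quadratic variations are

$$\Gamma_1=\tau+X^2\tau',\qquad\Gamma_2=(1+X)^2\tau'.$$

By the symmetry of $X$ and the identity $\mathrm EX^2=\mathrm E\tau$,

$$\mathrm E\Gamma_2^2-\mathrm E\Gamma_1^2=2\,\mathrm E\tau\,\big(3\,\mathrm E\tau^2-\mathrm E[\tau X^2]\big).$$

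This is positive, because $\mathrm E[\tau X^2]\le1$ and Doob's inequality gives $P(\tau=1)\ge3/4$. □

For a utility of total cost, $G=-c$ and $U=-\ell(e/2-g)$. Then $\kappa=1$ and $m=1-\ell''/\ell'$. Condition (ii) forces $\ell''/\ell'$ to be a constant $\alpha$, and (iii) becomes (2). So among regular utilities of total cost, $\alpha$-**RLCs** are the only linearly solvable problems. Section 3.4.1 gives other solutions of (ii).

### 3.3 CONNECTIONS TO PREVIOUS WORK

#### 3.3.1 Risk-Sensitive Path-Integral Control

Suppose success is mandatory and $-1<\alpha<1$, and put $w=1-\alpha$. The $\alpha$-**RLC** feedback is $u=\sigma/(wz)$. Its test stops when $wS_t-w^2t/2$ reaches $\log(1/p)$, which is a one-sided probability ratio test (Wald, 1945; Robbins & Siegmund, 1970). Theorem 1 replaces this one-parameter family by all tests.

Recent work links exponential criteria to Rényi divergences on path space (Kataoka *et al.*, 2026) and gives an $L^p$ variational formula on Wiener space (Criens *et al.*, 2026). Patil (2025) treats chance constraints by path integrals, with cost measured in expectation.

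#### 3.3.2 Energy Constraints and Gaussian Geometry

Exact solutions for linear systems with limited control resources go back to Chernous'ko (1971). Andric (2025) gives a quantile–energy relation for linear dynamics and terminal half-spaces, and observes that deterministic shifts do worse on other events. With feedback, (5) shows that every event behaves as a half-space.

For $s=0$, the upper bound in (3) is the continuous-time form of adaptive composition for Gaussian differential privacy (Smith & Thakurta, 2022; Koskela *et al.*, 2022). Theorem 1(a) is in the same spirit, and uses the randomized stopping times of Baxter & Chacon (1977). The new content is attainment for every target.

Discounting $\Phi^{-1}(z)$ by $\rho$ appears in the Borell–Ehrhard game of van Handel (2016), which builds on Borell's PDE. That game has no energy constraint. Here the same calculation produces a control of unit energy.

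Since $\omega$ lies within Cameron–Martin distance $r$ of $Y$, (3) implies the Gaussian isoperimetric inequality of Borell and Sudakov–Tsirelson. For non-anticipating perturbations, that inequality becomes an equality for every set.

#### 3.3.3 Forward Utilities

The equation $m=0$ reads $2U_eU_{gg}=U_g^2$. In portfolio theory it governs time-monotone forward utilities, whose solutions were described through Widder's theorem by Berrier *et al.* (2009) and Musiela & Zariphopoulou (2010). For diffusions, the mixtures below are of their type. Theorem 3 shows that this equation, up to a change of the variable $g$, is necessary and sufficient for linear solvability.

### 3.4 FURTHER PROPERTIES

#### 3.4.1 Compositionality

For disjoint targets, $z$ and $\sigma$ add, so solutions for simple targets give solutions for their unions. Risk attitudes can also be composed, and this works on finite state spaces too.

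Fix finitely many weights $\nu_i>0$ and nonzero $\alpha_i<1$, and put $w_i=1-\alpha_i$. Let $R_i$ be the accumulated Rényi cost of order $\alpha_i$, which is $\mathcal E/2$ for diffusions. For $g>0$, define

$$U(g,R)=\min_{\lambda>0}\frac1\lambda\Big(g-\sum_i\frac{\nu_i}{\alpha_i}\lambda^{w_i}e^{\alpha_iw_iR_i}\Big). \tag{7}$$

Differentiation shows that the minimizer is the unique root of $g=\sum_i\nu_i\lambda^{w_i}e^{\alpha_iw_iR_i}$. With one term, $\nu=1$ and $g=e^{-wc}$, we get the $\alpha$-**RLC** utility $-(w/\alpha)e^{\alpha(c+R)}$.

**Theorem 4.** *Let $G$ be bounded away from $0$ and $\infty$, with passive mean $z_0$. Then $\max\mathrm E\,U(G,R)=U(z_0,0)$. This holds for diffusions. It also holds for finite chains over a finite horizon $T$, with history-dependent policies that have the same supports as $\pi_0$.*

*Proof.* For diffusions, regard $g$ as a function of the minimizer $\lambda$. The envelope theorem gives $U_g=1/\lambda$ and $U_e=-\frac12\partial_\lambda g$. Hence

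$$\kappa=-\frac{U_{gg}}{U_g}=\frac1{\lambda\,\partial_\lambda g}\le\frac1{g\min_iw_i},$$

and Theorem 3 applies with $m=0$.

For chains, let $\lambda_0$ be the minimizer at $(z_0,0)$. Let $L_t$ be the likelihood ratio of the policy to the passive dynamics, and put

$$c_{i,t}=\nu_i(\lambda_0L_t)^{w_i}e^{\alpha_iw_iR_{i,t}}.$$

One step multiplies $c_{i,t}$ by $(\pi/\pi_0)^{w_i}/\mathrm E_{\pi_0}(\pi/\pi_0)^{w_i}$, so it is a passive martingale. Choosing $\lambda=\lambda_0L_T$ in (7) gives

$$\mathrm E\,U(G,R)\le\frac1{\lambda_0}\Big(z_0-\sum_i\frac{c_{i,0}}{\alpha_i}\Big)=U(z_0,0).$$

Equality holds if the policy keeps $\sum_ic_{i,t}$ equal to $z_t$, the passive conditional mean of $G$. This is true at $t=0$. Given it at $t$, minimize

$$\sum_i\frac{c_{i,t}}{w_i}\log\mathrm E_{\pi_0}e^{w_ih}-\mathrm E_{\pi_0}[z_{t+1}h]$$

over functions $h$ on the possible next states. The objective is unchanged by adding a constant to $h$, and is at least $\mathrm E_{\pi_0}[z_{t+1}(\max h-h)]-C$. A minimizer therefore exists. Its first-order condition says that $\pi\propto\pi_0e^h$ gives $\sum_ic_{i,t+1}=z_{t+1}$. □

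In the diffusion case with two or more distinct $\alpha_i$, the gain $\kappa$ is strictly below $1/(g\min_iw_i)$ and tends to this value as $e\to\infty$. The gain of an $\alpha$-**RLC** does not depend on $e$, so these problems lie outside that class.

#### 3.4.2 Optimal Stopping Representation

Let $U_1\ge U_0$ be bounded nonincreasing utilities of energy on success and on failure. The optimal expected utility for any target is

$$\min_{\lambda\ge0}\Big\{\lambda p+\sup_\tau\mathrm E_1\max\big(U_1(\tau)-\lambda e^{-S_\tau+\tau/2},\ U_0(\tau)\big)\Big\}.$$

Indeed, mixing tests through the seed makes the value in Theorem 1 concave and nondecreasing in $p$. A supporting line at $p$ supplies the multiplier $\lambda$, and we then maximize over $D$. This scalar stopping problem can be solved once and reused for every system.

## 4 EXAMPLES

Take any system (1), such as the point mass on two hills of Dvijotham & Todorov (2011), and any specification with $p=10^{-6}$.

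The risk-neutral controller $u=\sigma/z$ always succeeds. Its energy is the time a Brownian motion with drift $1/2$ takes to reach $\log(1/p)$, which has mean $27.6$. The table compares it with Theorem 2. All entries are evaluated from the formulas, without simulation.

| Required success probability | Least hard budget | Probability that the risk-neutral controller exceeds this budget |
|---|---|---|
| $0.5$ | $22.6$ | $0.64$ |
| $0.99$ | $50.1$ | $0.036$ |
| $1-10^{-6}$ | $90.4$ | $2.1\times10^{-4}$ |

Next, require certain success and minimize the conditional value at risk of the energy at level $\delta$. This equals $\min_{b\ge0}\{b+\mathrm E(\mathcal E-b)_+/(1-\delta)\}$ (Rockafellar & Uryasev, 2000). Let $\Lambda_t=S_t-t/2$, so that $\Lambda_b\sim\mathcal N(b/2,b)$ under $P_1$. Let $\ell_b$ solve $\mathrm E_1e^{-\max(\ell_b,\Lambda_b)}=p$. The optimal value is

$$\inf_{b\ge0}\Big\{b+\frac{2}{1-\delta}\,\mathrm E_1(\ell_b-\Lambda_b)_+\Big\}.$$

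To prove this, apply Theorem 1, and fix $b$ and a test with $D=1$ and $\mathrm E_1\tau<\infty$. We may assume $\tau\ge b$, since waiting until $b$ changes neither the size nor the objective.

Let $M$ be the conditional mean of $\Lambda_\tau$ at time $b$. Wald's identity gives $M\ge\Lambda_b$ and $\mathrm E_1(\tau-b)=2\,\mathrm E_1(M-\Lambda_b)$. Jensen's inequality gives $\mathrm E_1e^{-M}\le p$.

On $[\Lambda_b,\infty)$, the function $M+e^{\ell_b-M}$ is smallest at $\max(\ell_b,\Lambda_b)$. Hence $\mathrm E_1M\ge\mathrm E_1\max(\ell_b,\Lambda_b)$. Stopping at the first $t\ge b$ with $\Lambda_t\ge\ell_b$ gives equality and has size $p$.

## 5 CONCLUSIONS

For path-integral dynamics, the reach of linear solvability depends on the task. For meeting a specification, every monotone criterion reduces to one linear equation and a scalar testing problem. For arbitrary real-valued outcomes, the solvable regular utilities are those of Theorem 3, a class strictly larger than the $\alpha$-**RLCs**.

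Theorems 1–3 require continuous time and a common channel for noise and control. They also leave the task of computing $z$, which can be hard for rare targets. Error bounds for sampled controllers and for estimated desirabilities remain open.

## 6 Appendix

**Theorem 5.** *Let $A$ and $A'$ be targets with the same passive probability, possibly in different dimensions. Given a control $u'$ for $A'$, there is a control $u=k\sigma$ for $A$ such that $1_A(Y)=1_{A'}(Y')$ and $\mathcal E\le\mathcal E'$ a.s. It is defined on an extension of the same probability space, with its own filtration.*

*Proof.* We glue the two problems along their desirabilities, in the manner of Yamada & Watanabe (1971), and check that the result is non-anticipating.

*Step 1: reduction to one dimension.* Let $C_b=\inf\{t:\int_0^t|\sigma'|^2>b\}$. Put $\beta_b=z'_{C_b}$, and let $\mathcal B_b$ be the filtration of the given control at time $C_b$. The path $\beta$ is continuous. It is absorbed in $\{0,1\}$ at time $\bar b=\int_0^\infty|\sigma'|^2$, with final value $1_{A'}(Y')$.

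Time-changing $dz'=\sigma'\cdot(d\omega'+u'dt)$ gives

$$\beta_b=p+N_b+I_b,\qquad I_b=\int_0^b\eta,\qquad\eta_b=\frac{\sigma'\cdot u'}{|\sigma'|^2}(C_b)\,1\{b<\bar b\},$$

where $0/0=0$. Here $N$ is a continuous $\mathcal B$-martingale with $\langle N\rangle_b=b\wedge\bar b$. A change of variables and Cauchy–Schwarz give $\int\eta^2\le\mathcal E'$. We replace $\eta_b$ by the version $\limsup_n n(I_b-I_{(b-1/n)_+})$, set to zero where infinite.

For the zero control, $\beta$ has the law $\mu$ of Brownian motion started at $p$ and absorbed in $\{0,1\}$. In general its law is absolutely continuous with respect to $\mu$, since $\beta$ is a function of $Y'$.

*Step 2: the new control.* For the target $A$, put $a_t=\int_0^t|\sigma|^2$. The same time change gives $z_t=\hat\beta(Y)_{a_t}$, where $\hat\beta(Y)$ has law $\mu$ under $P$.

Let $K(\beta,\cdot)$ be the conditional law of $Y$ under $P$ given $\hat\beta(Y)=\beta$. Extend the probability space by drawing $Y$ from $K(\beta,\cdot)$, conditionally independently of everything else. Call the resulting measure $Q$. The law of $Y$ is absolutely continuous with respect to $P$, and

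$$z_t=\beta_{a_t},\qquad 1_A(Y)=\beta_\infty=1_{A'}(Y').$$

Define $u_t=\eta_{a_t}\sigma_t$. Its energy is $\int\eta^2\le\mathcal E'$, and it is progressive for the filtration $\mathcal G_t$ generated by $Y_{\le t}$ and $I_{\le a_t}$. It remains to prove that $\omega=Y-\int u\,dt$ is a $\mathcal G$-Brownian motion under $Q$.

*Step 3: bounded energy.* Suppose $\mathcal E'$ is bounded. Define an equivalent measure by

$$\frac{dQ_0}{dQ}=\exp\Big(-\int\eta\,dN-\frac12\int\eta^2\Big).$$

Under $Q_0$, the process $\beta$ is an absorbed $\mathcal B$-Brownian motion. The conditional law of $Y$ is still $K(\beta,\cdot)$, so $Y$ has law $P$.

Let $F$ be a bounded continuous function of a path. Using a regular conditional law, set

$$H(b,\beta)=\mathrm E_{Q_0}[F(I_{\le b})\mid\beta].$$

For fixed $b$, the Markov property of $\beta$ relative to $\mathcal B$ shows that $H$ depends only on $\beta_{\le b}$. Since $H$ is continuous in $b$, taking limits from the left along rationals gives this for all $b$ at once.

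Now $I$ and $Y$ are conditionally independent given $\beta$, while $\beta$ and $a_t$ are functions of $Y$. Hence

$$\mathrm E_{Q_0}[F(I_{\le a_t})\mid Y]=H(a_t,\beta).$$

The right side depends only on $a_t$ and $\beta_{\le a_t}$, and both are determined by $Y_{\le t}$. Thus $\mathcal G_t$ is independent of the increments of $Y$ after $t$. So $Y$ is a $Q_0$-Brownian motion for $\mathcal G$, and also for its usual augmentation.

Next we show that $\int\eta\,d\beta=\int u\cdot dY$, although these integrals use different filtrations. Let $\eta^n$ equal $n(I_{j/n}-I_{(j-1)/n})$ on $(j/n,(j+1)/n]$ for $j\ge1$, and zero on $[0,1/n]$. Then $\eta^n_b$ is $\mathcal B$-predictable and $\eta^n_{a_t}$ is $\mathcal G$-predictable. The integrals $\int\eta^n d\beta$ and $\int\eta^n_{a_t}dz_t$ are the same finite sum. Pathwise, $\eta^n\to\eta$ in $L^2(db)$ and $\|\eta^n\|_2\le\|\eta\|_2$. Dominated convergence and the two Itô isometries give the claim.

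Consequently,

$$\frac{dQ}{dQ_0}=\exp\Big(\int\eta\,d\beta-\frac12\int\eta^2\Big)=\exp\Big(\int u\cdot dY-\frac12\mathcal E\Big).$$

By Girsanov's theorem, $\omega$ is a $\mathcal G$-Brownian motion under $Q$.

*Step 4: finite energy.* Switch off $u'$ when its energy reaches $n$, and apply Steps 1–3. On $\{\mathcal E'<n\}$ this leaves $(\beta,I)$ unchanged. The resulting laws of $(Y,I)$ therefore converge in total variation to its law under $Q$.

The Brownian property says that

$$\mathrm E\Big[F(Y_{\le t},I_{\le a_t})\big(e^{i\lambda\cdot(\omega_s-\omega_t)}-e^{-|\lambda|^2(s-t)/2}\big)\Big]=0$$

for all $s>t$, all $\lambda$ and all bounded measurable $F$. Each integrand is a fixed bounded function of $(Y,I)$, so these identities pass to the limit. □

**Lemma 1.** *For every control and every measurable $F\ge0$,*

$$\mathrm E\big[F(Y)\,e^{-\int u\cdot d\omega-\mathcal E/2}\big]\le\mathrm E_PF.$$

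*Proof.* This is standard. If $u$ is switched off when its energy reaches $n$, Girsanov's theorem gives equality. Restrict that expectation to $\{\mathcal E<n\}$, where nothing has changed, and let $n\to\infty$. □

**Lemma 2.** *Let $U$ be regular, with $0\in J$ and $m(\cdot,0)=0$. Let $\xi$ be bounded, and suppose $\mathrm E_P[\xi\mid\mathcal F_t]$ has quadratic variation $\Gamma_t$ with bounded limit $\Gamma$. As $\varepsilon\downarrow0$,*

$$V(\varepsilon\xi,0)=U(\varepsilon\mathrm E_P\xi,0)+K_0\,\varepsilon^4\,\mathrm E_P\Gamma^2+O(\varepsilon^5),$$

*where $K_0=\frac14\kappa^2U_g\,\partial_em$, evaluated at $(0,0)$.*

*Proof.* Take any control, and let $T$ be the time at which its energy reaches $1$. Put

$$\Delta=\int_0^T|u-\kappa\sigma|^2dt,\qquad\delta=\mathrm E\Delta.$$

Up to $T$, the pair $(z_t,e_t)$ stays in a fixed compact set, $z_t=O(\varepsilon)$, and $|\sigma|^2dt=\varepsilon^2d\Gamma_t$. Also, $\Delta$ is bounded. All constants below are independent of the control.

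The triangle inequality gives

$$\Big|\sqrt{e_t}-\Big(\int_0^t\kappa^2|\sigma|^2\Big)^{1/2}\Big|\le\sqrt\Delta\qquad(t\le T).$$

Hence $e_t=O(\varepsilon^2+\Delta)$. Since $\kappa$ is locally Lipschitz, we also get

$$e_t=\varepsilon^2\kappa(0,0)^2\,\Gamma_t+O(\varepsilon^3+\varepsilon\sqrt\Delta+\Delta).$$

The function $\frac12U_gm$ is $e$ times a smooth function whose value at the origin is $\frac12U_g\partial_em$. Integrating against $\varepsilon^2d\Gamma_t$ yields

$$\int_0^T\tfrac12U_g\,m\,|\sigma|^2dt=K_0\varepsilon^4\Gamma_T^2+O(\varepsilon^5+\varepsilon^3\sqrt\Delta+\varepsilon^2\Delta).$$

For small $\varepsilon$, the event $T<\infty$ forces $\Delta\ge1/4$, so it has probability at most $4\delta$. If the control is switched off at $T$, its input law has relative entropy at most $\frac12\mathrm Ee_T=O(\varepsilon^2+\delta)$ with respect to $P$. Pinsker's inequality therefore gives

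$$\mathrm E\Gamma_T^2=\mathrm E_P\Gamma^2+O(\varepsilon+\sqrt\delta).$$

Finally, $U(\varepsilon\xi,\mathcal E)\le U(z_T,e_T)+C\varepsilon1\{T<\infty\}$. Up to $T$ we have $U_e\le-c_0<0$, and the martingale in (6) has bounded quadratic variation. Taking expectations,

$$\mathrm E\,U(\varepsilon\xi,\mathcal E)\le U(\varepsilon\mathrm E_P\xi,0)+K_0\varepsilon^4\mathrm E_P\Gamma^2-c_0\delta+C(\varepsilon^5+\varepsilon^3\sqrt\delta+\varepsilon\delta).$$

For small $\varepsilon$, the terms containing $\delta$ sum to at most $O(\varepsilon^6)$. This proves the upper bound. The feedback $u=\kappa\sigma$ has $\Delta=0$ and $T=\infty$, and the same estimates give the matching lower bound. □

## References

Andric, S. (2025). An exact quantile-energy equality for terminal halfspaces in linear-Gaussian control. arXiv:2510.17945.

Baxter, J., & Chacon, R. (1977). Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete*, 40.

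Berrier, F., Rogers, L. C. G., & Tehranchi, M. (2009). A characterization of forward utility functions. Preprint.

van den Broek, B., Wiegerinck, W., & Kappen, H. (2010). Risk sensitive path integral control. *UAI*.

Chernous'ko, F. L. (1971). Self-similar solutions of the Bellman equation for optimal correction of random disturbances. *J. Appl. Math. Mech.*, 35.

Criens, D., Hartmann, C., & Kupper, M. (2026). An $L^p$-variational formula on Wiener space. arXiv:2609.15828.

Dvijotham, K., & Todorov, E. (2011). A unifying framework for linearly solvable control. *UAI*. arXiv:1202.3715.

van Handel, R. (2016). The Borell–Ehrhard game. arXiv:1605.00285.

Kappen, H. (2005). Path integrals and symmetry breaking for optimal control theory. *J. Stat. Mech.*

Kataoka, S., Teranishi, K., & Fujisaki, Y. (2026). Equivalence between continuous-time risk-sensitive control and Rényi divergence minimization. arXiv:2609.07045.

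Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Springer.

Koskela, A., Tobaben, M., & Honkela, A. (2022). Individual privacy accounting with Gaussian differential privacy. arXiv:2209.15596.

Musiela, M., & Zariphopoulou, T. (2010). Portfolio choice under space-time monotone performance criteria. *SIAM J. Financial Math.*, 1.

Patil, A. (2025). *Advancing Frontiers of Path Integral Theory for Stochastic Optimal Control*. arXiv:2504.17154.

Revuz, D., & Yor, M. (1999). *Continuous Martingales and Brownian Motion*. Springer.

Robbins, H., & Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.*, 41.

Rockafellar, R. T., & Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk*, 2.

Smith, A., & Thakurta, A. (2022). Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

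Todorov, E. (2009). Efficient computation of optimal actions. *PNAS*, 106.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 16.

Yamada, T., & Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.*, 11.
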